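\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ab}{\bar{a}}
\newcommand{\mh}{\hat{\mu}}

\begin{document}
\title{A Sharp Moment Condition for Bounded Regret at Almost Every Profitable Channel in Deadline-Constrained Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bursts of packets are erasure coded over an unlimited supply of iid Bernoulli channels with unknown mean. Each channel use has a cost, and each burst expires after a fixed number of slots. Cayci and Eryilmaz showed that, for bounded bursts, their policy UCB-Deadline has bounded regret when transmission is profitable. We determine how far this guarantee extends, for every fixed deadline and iid burst sizes $A$ with finite mean. Bounded regret is attainable at almost every profitable channel mean if and only if $\E[(A\log A)^{3/2}]<\infty$. If this moment is infinite, every policy has unbounded regret at almost every such mean. If it is finite, a single policy that does not know the arrival law succeeds, whereas UCB-Deadline needs at least $\E[A^2]<\infty$. The exceptional means cannot be removed: for every unbounded arrival law, Poisson included, each policy has regret $N^{1/2-o(1)}$ at infinitely many horizons $N$ on a dense set of means. For bursts in $\{1,\ldots,A_{\max}\}$ with mean at most two, the optimal total regret under the worst arrival law has order $\sqrt{A_{\max}}\log^{3/2}A_{\max}$ at most profitable means, while that of UCB-Deadline is $\Omega(A_{\max})$.
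\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} transmitter that must deliver a burst of packets before a deadline can protect the burst by coding it across many unreliable channels. Redundancy costs power, but too little of it loses the whole codeword. The right amount depends on the channel statistics, which often have to be learned from acknowledgments. The larger the burst, the closer to capacity its best code operates, and the more precisely the channel must be known.

Cayci and Eryilmaz \cite{CE} formulated this learning problem and proposed two policies for it, UCB-Deadline and TS-Deadline. They proved that the regret of the first stays bounded over an infinite horizon when the channel mean lies above a critical point. In the horizon, nothing better is possible. The result does, however, assume a largest burst size $A_{\max}$, and the bound grows with it. Poisson arrivals have no largest size, and measured transfer sizes are often heavy-tailed \cite{CB}. One would like to know whether the restriction comes from the analysis, from the policy, or from the problem.

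In this paper we answer this question for iid burst sizes $A$ with finite mean, any fixed deadline, and no limit on the number of channels. For channel means strictly between the critical point and one, we prove the following.
\begin{enumerate}
\item Some policy has bounded regret at \emph{every} mean if and only if $A$ is bounded.
\item Some policy has bounded regret at \emph{almost every} mean if and only if $\E[(A\log A)^{3/2}]<\infty$. Otherwise every policy fails at almost every mean. The underlying bounds are uniform in the arrival law, so they also apply to bounded bursts.
\item For power-law bursts with tail index between $3/2$ and $2$, both policies of \cite{CE} have polynomial regret at every mean, although bounded regret is attainable at almost every mean.
\end{enumerate}
The moment has an informal explanation. A small error $h$ in the channel estimate costs about $a^{3/2}(\log a)^{1/2}h^2$ on a burst of size $a$, and $h^2$ is about $1/n$ in frame $n$. The resulting harmonic sum ends only because block lengths are integers. This happens after polynomially many frames in $a$, which gives one more factor $\log a$.

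Bounded regret is known in other problems with discrete decisions. Lattimore and Munos \cite{LM} obtain it for structured bandits with finitely many arms, when the best arm is locally constant and can be recognized from its own rewards. Besbes and Muharremoglu \cite{BM} contrast bounded and logarithmic regret in newsvendor problems with discrete and continuous demand. These bounded-regret results rest on a separation between decisions, which unbounded bursts destroy. Closest to our setting after \cite{CE} is the work of Balasundaram and Jagannathan \cite{BJ} on an unknown erasure channel with few feedback queries. They point out that an optimistic rate is far more damaging than a pessimistic one, and they back off from the empirical rate. Our policy borrows this idea. Their results concern particular strategies under an approximation of the block error probability, and their model has no arrivals.

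Our almost-everywhere lower bound adapts the counting idea behind Rissanen's bound in universal coding \cite{Ris}. The dense-set lower bound combines Le Cam's two-point method with Baire's theorem; for Lipschitz bandits, Kleinberg and Slivkins \cite{KS} proved lower bounds of the same infinitely-often type by a different construction. The main new ingredient is a two-sided sensitivity analysis of the exact dynamic program, which does not require solving it.

\section{Dynamic Coding Model and Learning Problem}

We use the model of \cite{CE}, with infinitely many channels and without the cap on arrivals. Time is divided into frames of $T\ge1$ slots.

\textbf{Channel Process:} Each activated channel is on with probability $\mu$, independently across channels and slots, and its state is revealed after use. We list the revealed states in order as $Y_1,Y_2,\ldots$, and put $S_z=Y_1+\cdots+Y_z$ and $\mh_z=S_z/z$. The number of channel uses in the first $n$ frames is $Z(n)$.

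\textbf{Arrival Process:} Frame $n$ starts with $A(n)$ packets, which expire when it ends. The $A(n)$ are iid copies of a nonnegative integer variable $A$ and are independent of the channels. We write $\alpha_a=\bbP(A=a)$ and assume throughout that $0<\ab:=\E A<\infty$.

\subsection{Dynamic Coding Problem}

In a slot with $X$ waiting packets, the controller picks a code $(m,x)$ with $m\ge0$ and $0\le x\le X$. The code uses $m$ channels. It delivers $x$ packets if at least $x$ of them are on, and none otherwise. Its success probability is $P_{m,x}(\mu)=\bbP(S_m\ge x)$.

A channel use costs $d$, and an expired packet costs $\lambda\ge0$. A frame that delivers $D$ of $a$ packets with $M$ channel uses earns
\[
D-dM-\lambda(a-D)=-\lambda a+(1+\lambda)(D-\zeta M),\qquad \zeta:=\frac{d}{1+\lambda}.
\]
We assume $0<\zeta<1$ and call $D-\zeta M$ the \emph{gain}. If $\mu$ is known, the best expected gain with $s$ slots and $X$ packets left is $V_s(X)=V_s(X;\mu)$, where $V_0=0$ and
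\begin{equation}\label{eq:dp}
\begin{aligned}
V_s(X)&=V_{s-1}(X)+\max_{m\ge0,\ 0\le x\le X}\{G_s(X,x)P_{m,x}(\mu)-\zeta m\},\\
G_s(X,x)&=x+V_{s-1}(X-x)-V_{s-1}(X).
\end{aligned}
\end{equation}
A \emph{decision} is a tuple $\xi=(s,X,m,x)$. Its \emph{gap} $g(\xi;\mu)\ge0$ is the amount by which $(m,x)$ falls short of the maximum in \eqref{eq:dp}.

\subsection{Regret of a Policy}

A policy chooses each code from all arrivals and channel states seen so far and from an independent random seed. It may know the arrival law and may learn within a frame, so this class contains the admissible policies of \cite{CE}.

The regret $R_N(\mu)$ is $N\,\E V_T(A;\mu)$ minus the expected gain in $N$ frames. It is the regret of \cite{CE} divided by $1+\lambda$. Let $r_n(a,\mu)$ be the expected sum of the gaps in frame $n$, given $A(n)=a$. Telescoping \eqref{eq:dp} gives the first relation below, and $V_T\ge0$ gives the second:
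\begin{equation}\label{eq:regret}
R_N(\mu)=\sum_{n=1}^N\sum_a\alpha_a r_n(a,\mu),\qquad \zeta\,\E Z(N)\le N\ab+R_N(\mu).
\end{equation}
Thus $R_N$ increases to a limit $R_\infty$, and bounded regret means $R_\infty(\mu)<\infty$. Gaps and probabilities of finite histories are continuous in $\mu$, so $R_N$ is lower semicontinuous by Fatou's lemma.

\subsection{Notation and Binomial Estimates}

For $a\ge1$ put
\[
\ell_a=1+\log a,\qquad u_a=\sqrt{a\ell_a},\qquad K_a=au_a .
\]
Our bounds involve the arrival law through
\begin{equation}\label{eq:H}
H=\frac1{\ab}\sum_{a\ge1}\alpha_a u_a^3,\qquad
z_0=\min\{z\in\{1,2,\ldots\}:\ \E\min\{A,z\}\ge\ab/2\}.
\end{equation}
The number $z_0$ is always finite, and $H$ is finite exactly when $\E[(A\log A)^{3/2}]$ is. Note that $u_a^3=K_a\ell_a$.

Throughout, $I$ is a compact subinterval of $(\zeta,1)$, and $|\cdot|$ applied to a subset of $I$ is Lebesgue measure. Unless stated otherwise, positive constants $c,C$ depend only on $\zeta,T,I$ and, where a tolerance $\epsilon$ is specified, on $\epsilon$. They do not depend on the arrival law or the policy. Unnumbered constants may change from line to line, and ``large $a$'' means above such a constant.

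Let $b(j;m,\mu)=\bbP(S_m=j)$. For $1\le x\le m$, with primes denoting derivatives in $\mu$,
\begin{gather}
P_{m+1,x}-P_{m,x}=\mu\, b(x-1;m,\mu),\label{eq:diff}\\
P'_{m,x}=\frac{x}{\mu}b(x;m,\mu)=\frac{m-x+1}{1-\mu}b(x-1;m,\mu),\qquad
\frac{P''_{m,x}}{P'_{m,x}}=\frac{x-1-(m-1)\mu}{\mu(1-\mu)}.\label{eq:der}
\end{gather}
We use Hoeffding's inequality \cite{Hoe} in its maximal form, $\bbP(\max_{k\le m}\pm(S_k-k\mu)\ge t)\le e^{-2t^2/m}$. For $\mu\in I$ and integers $m\ge1$, $j\ge0$, we also have
\begin{equation}\label{eq:bin}
b(j;m,\mu)\le \frac{C}{\sqrt m},\qquad \bbP(S_m\le j)\ge c\,e^{-C(m\mu-j)_+^2/m}.
\end{equation}
Stirling's formula gives the first bound, as well as $b(i;m,\mu)\ge cm^{-1/2}e^{-C(i-m\mu)^2/m}$ for $0\le i\le m$. For the second bound, sum this estimate over the $\lfloor\sqrt m\rfloor$ largest integers $i\le\min\{j,m\mu\}$. If that minimum is below $\sqrt m$, use $b(0;m,\mu)=(1-\mu)^m$ instead.

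\section{Properties of Near-Optimal Rate Allocation}

This section measures how the gain responds to an error in the channel mean. We begin with coarse estimates.

\begin{proposition}\label{prop:basic}
Let $\xi=(s,X,m,x)$ be a decision with $X\le a$ and $a\ge1$, and let $G=G_s(X,x)$.
\begin{enumerate}
\item $G\le x$ and $g(\xi;\mu)\ge\zeta m-GP_{m,x}\ge\zeta m-x$.
\item For $\mu\in[\zeta,1]$,
\begin{equation}\label{eq:coarse}
g(\xi;\mu)\ge\frac{\zeta}{\mu}(m\mu-x)+G(1-P_{m,x})-Cu_a .
\end{equation}
\item $V_s(X)=0$ for $\mu\le\zeta$. There is $c_0\in(0,1]$ such that, for $\mu\in I$,
\begin{equation}\label{eq:G}
V_s(X)\ge c_0X,\qquad |G-\theta_s(\mu)x|\le Cu_a,
\end{equation}
where $\theta_1(\mu)=1$ and $\theta_s(\mu)=\zeta/\mu$ for $s\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Extra packets can be ignored, so $V_{s-1}$ is nondecreasing in $X$ and $G\le x$. Comparison with the code $(0,0)$ gives the rest of part 1.

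Let $m^+=\lceil(x+C_1u_a)/\mu\rceil\le(2+C_1)a/\zeta$, where $2\zeta C_1^2\ge2+C_1$. Hoeffding's inequality gives $P_{m^+,x}\ge1-1/a$. Comparison with $(m^+,x)$ proves part 2.

Markov's inequality gives $xP_{m,x}\le m\mu$ in each slot, so $\E[D-\zeta M]\le(1-\zeta/\mu)\E D$. This settles the case $\mu\le\zeta$. For $\mu\in I$, this bound and the code $(m^+,x)$ with $x=X$ give
\[
(1-\zeta/\mu)X-Cu_a\le V_s(X)\le(1-\zeta/\mu)X,\qquad s\ge1.
\]
The estimate for $G$ follows. Taking $a=X$ gives $V_s(X)\ge cX$ for large $X$. For the remaining $X\ge1$, the code $(1,1)$ gains $\mu-\zeta$.
\end{proof}

In particular, $\zeta$ is the critical point of \cite{CE}. By part 1, a code with zero gap and $m\ge1$ satisfies
\begin{equation}\label{eq:opt}
G\ge\zeta m,\qquad 1\le x\le m\le x/\zeta .
\end{equation}

\subsection{A Good Long Code Locates the Channel Mean}

Put $\rho=c_0/(4T)$. For a burst of size $a$, call a decision \emph{long} if $\rho a\le x\le X\le a$ and $m\ge x$.

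\begin{proposition}\label{prop:locate}
Let $a$ be large, $1\le\gamma\le a^{1/4}$, and $\xi$ a long decision. Then the set $W(\xi,\gamma)=\{\mu\in I:g(\xi;\mu)\le\gamma\}$ has diameter at most $C\sqrt{\gamma/K_a}$. Every $\mu$ in this set satisfies
\begin{equation}\label{eq:margin}
cu_a\le m\mu-x\le Cu_a,\qquad 1-P_{m,x}(\mu)\le Cu_a/a .
\end{equation}
\end{proposition}

\noindent A policy that serves a large burst well has therefore estimated $\mu$ accurately, whether or not it keeps an explicit estimate.

\subsection{The Cost of a Wrong Belief}

Let $\pi_a(\nu)$ be the plan that starts with $a$ packets and follows the maximizers in \eqref{eq:dp} for the mean $\nu$, with ties broken by a fixed rule. Write $J_a^\nu(\mu)$ for its expected gain when the true mean is $\mu$, and put
\[
L_a(\mu,\nu)=V_T(a;\mu)-J_a^\nu(\mu).
\]
By \eqref{eq:opt}, the plan uses at most $Ta/\zeta$ channels, and $0\le L_a\le(T+1)a$.

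\begin{proposition}\label{prop:belief}
Let $a\ge1$ and $\mu\in I$. In parts 1--3, let also $\nu\in I$.
\begin{enumerate}
\item If $\nu\le\mu$, then $L_a(\mu,\nu)\le Ca(\mu-\nu)$.
\item There is a nondecreasing function $p_a:\mathbb R\to[-CK_a,CK_a]$, independent of $\mu$ and $\nu$, such that
\[
L_a(\mu,\nu)\le(\mu-\nu)\big(p_a(\mu)-p_a(\nu)\big)\quad\text{whenever }|\mu-\nu|\le1/u_a .
\]
\item There is a set $\Sigma_a$ of at most $Ca^{k_T}$ points, where $k_T=2^{T+2}+1$, such that $L_a(\mu,\nu)=0$ whenever the closed interval between $\mu$ and $\nu$ misses $\Sigma_a$.
\item There is $C_0$ such that, if $a$ is large and $\mu+C_0\sqrt{\ell_a/a}\le\nu\le1$, then $L_a(\mu,\nu)\ge c_0a/2$.
\end{enumerate}
\end{proposition}

\noindent Pessimism thus has a linear cost, while slight optimism loses a constant fraction of the burst. On average over $\mu$, a very small error has a quadratic cost, with the same coefficient $K_a$ as in Proposition~\ref{prop:locate}. Both propositions are proved in the Appendix.

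\section{Regret Lower Bounds for All Policies}

We state two lemmas, whose proofs are in the Appendix, and derive a lower bound from each.

\begin{lemma}\label{lem:count}
Fix a policy and $B\ge1$, and let $\mathcal E=\{\mu\in I:R_\infty(\mu)\le B\}$. Suppose that $a$ is large, $\alpha_a>0$, $B\le a\le n\ab$ and $1\le\gamma\le a^{1/4}$. Then
\[
\big|\{\mu\in\mathcal E:r_n(a,\mu)\le\gamma/4\}\big|\le C_2\sqrt{\gamma n\ab/K_a}.
\]
\end{lemma}

\noindent In words, a burst of size $a$ in frame $n$ costs at least of order $K_a/(n\ab)$ at most means in $\mathcal E$, over a polynomially wide range of $n$.

\begin{lemma}\label{lem:kink}
Let $|I|>0$. For every large $a$ there are an interior point $\mu_0$ of $I$ and numbers $\eta_0,h_0>0$, depending on $a$, such that every decision $\xi=(1,a,m,x)$ satisfies
\[
g(\xi;\mu_0-h)+g(\xi;\mu_0+h)\ge\eta_0h,\qquad 0<h\le h_0 .
\]
\end{lemma}

\noindent If bursts are unbounded, the means at which a wrong decision has a first-order cost are therefore dense.

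\begin{theorem}[Lower Bound at Most Means]\label{thm:lower}
For every $\epsilon>0$ there is $c>0$ such that, for every arrival law and every policy,
\[
R_\infty(\mu)\ge cH-1
\]
for all $\mu\in I$ outside a set of measure at most $\epsilon$. If $H=\infty$, every policy has $R_\infty(\mu)=\infty$ for almost every $\mu\in(\zeta,1)$.
\end{theorem}

\begin{proof}
Let $B\ge1$, and suppose that the set $\mathcal E$ of Lemma~\ref{lem:count} has measure greater than $\epsilon$. We show that $H\le C_3B$.

Choose $\delta\in(0,1]$ with $C_2\sqrt\delta\le\epsilon/2$. Let $a_1$ be a large constant and $a_*=\max\{a_1,B,\ab/2\}$. For $a\ge a_*$ with $\alpha_a>0$, consider the frames $n$ with
\begin{equation}\label{eq:range}
a^{-1/4}K_a\le n\ab\le\delta K_a .
\end{equation}
Lemma~\ref{lem:count} applies with $\gamma=\delta K_a/(n\ab)$. It shows that $r_n(a,\mu)>\gamma/4$ on at least half of $\mathcal E$, so
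\[
\int_{\mathcal E}r_n(a,\mu)\,d\mu\ge|\mathcal E|\,\frac{\delta K_a}{8n\ab}.
\]
The lower limit for $n$ in \eqref{eq:range} is at least $a^{1/4}/2\ge1$. Hence the sum of $1/n$ over this range is at least $\log(\delta a^{1/4}/2)\ge\ell_a/5$. Integrating \eqref{eq:regret} over $\mathcal E$ gives
\begin{equation}\label{eq:tailH}
B\ge\frac{\delta}{40\ab}\sum_{a\ge a_*}\alpha_au_a^3 .
\end{equation}

Now $H$ is the average of the increasing function $\chi(a)=\sqrt a\,\ell_a^{3/2}$ under the weights $a\alpha_a/\ab$. The values $a<\ab/2$ carry at most half of the weight, so they contribute no more than the other values do. Since $\chi(a)\le Ca$, \eqref{eq:tailH} yields
\[
H\le2\chi(\max\{a_1,B\})+80B/\delta\le C_3B .
\]
For $H<\infty$, take $c=1/(2C_3)$. The claim is trivial if $cH<1$, and otherwise it follows with $B=cH$. For $H=\infty$, we have shown that $|\mathcal E|\le\epsilon$ for all $B$, $\epsilon$ and $I$, which gives the last assertion.
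\end{proof}

\begin{theorem}[Lower Bound on a Dense Set]\label{thm:baire}
Suppose that $A$ is unbounded, and let $0<\varphi_N=o(\sqrt N)$. For every policy, the set
\[
\{\mu\in(\zeta,1):R_N(\mu)>\varphi_N\text{ for infinitely many }N\}
\]
is a dense $G_\delta$ subset of $(\zeta,1)$.
\end{theorem}

\begin{proof}
The sets $U_k=\bigcup_{N\ge k}\{\mu\in(\zeta,1):R_N(\mu)>\varphi_N\}$ are open. By Baire's theorem, it suffices to show that each is dense. Suppose that $U_k$ misses an interval $I$ of positive length. Fix a large $a$ with $\alpha_a>0$, and take $\mu_0,\eta_0$ from Lemma~\ref{lem:kink}. Put $h=\delta/\sqrt N$ and $\mu_\pm=\mu_0\pm h$.

For large $N$ we have $\mu_\pm\in I$, so $R_N(\mu_\pm)\le\varphi_N\le N\ab$. Consider the laws of the first $N$ frames, seed included, under $\mu_+$ and $\mu_-$. By the chain rule, their relative entropy is $\E_{\mu_+}Z(N)$ times that of a single channel state. By \eqref{eq:regret}, this is at most $C\ab\delta^2$. Using Pinsker's inequality, fix $\delta$ so that the total variation distance is at most $1/2$.

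Fix $n\le N$ and a history before frame $n$, seed included. If $A(n)=a$ and every channel used in the frame is off, the policy makes a determined sequence of decisions, all with $X=a$. Let $\xi$ be the first of these with $m>2a/\zeta$, or the last one if there is none. Given the history, the policy makes the decision $\xi$ with probability at least
\[
q=\alpha_a(1-\max I)^{2Ta/\zeta}
\]
under either mean. For large $N$ we have $g(\xi;\mu_+)+g(\xi;\mu_-)\ge\eta_0h$. This follows from Proposition~\ref{prop:basic}(1) if $m>2a/\zeta$, and from Lemma~\ref{lem:kink} otherwise.

Integrate against the minimum of the two laws of the history, which has mass at least $1/2$. The regrets of frame $n$ under the two means then sum to at least $q\eta_0h/2$. Summing over $n$ gives $2\varphi_N\ge q\eta_0\delta\sqrt N/2$ for all large $N$, a contradiction.
\end{proof}

\section{Learning Algorithm: Backoff-Deadline}

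We now show that the moment in Theorem~\ref{thm:lower} is the right one.

\subsection{Backoff-Deadline}

Optimism is needed to keep the controller from abandoning a good channel, but Proposition~\ref{prop:belief}(4) shows that it should not set the code rate. We therefore use the upper confidence bound only to decide whether to probe. The code is chosen pessimistically until the estimate is accurate enough for the current burst.

\begin{definition}[Backoff-Deadline]
For $a,z\ge1$, let $w_z=\sqrt{2\ell_z/z}$ and
\[
\nu(a,z)=\begin{cases}\mh_z-w_z,&\text{if }w_z>1/u_a,\\ \mh_z,&\text{if }w_z\le1/u_a.\end{cases}
\]
The policy is idle in empty frames. In the $n$th nonempty frame, with $a$ packets and $z$ earlier observations, it applies the first of these rules whose condition holds.
\begin{enumerate}
\item If $z\ge1$ and $\nu(a,z)>\zeta$, run the plan $\pi_a(\nu(a,z))$.
\item If $z=0$ or $\mh_z+\sqrt{2\log n/z}\ge\zeta$, \emph{probe}: use the code $(1,1)$ once.
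\item Otherwise, stay idle.
\end{enumerate}
\end{definition}

\noindent The policy needs neither the horizon nor the arrival law. Like the policies of \cite{CE}, it updates its belief once per frame.

\subsection{Regret Analysis of Backoff-Deadline}

Deleting the empty frames changes none of $H$, $z_0$ and $R_\infty$, and it cannot decrease $R_N$. In analyzing this policy we may therefore assume $A\ge1$. Note that $\ab\le2z_0$.

Fix $\eta>0$ such that the closed $\eta$-neighborhood $I'$ of $I$ lies in $(\zeta,1)$. We apply Propositions~\ref{prop:basic} and~\ref{prop:belief} on $I'$, and constants may depend on $\eta$. The sequence $w_z$ is decreasing; fix $z_1$ with $2w_{z_1}\le\eta$. For $\mu\in I$, let
\[
\tau=\min\{t\ge z_1:|\mh_z-\mu|\le w_z\text{ for all }z\ge t\}.
\]
Since $\bbP(|\mh_z-\mu|>w_z)\le2z^{-4}$, we have $\E\tau\le C$. For $z\ge\tau$ we have $|\nu(a,z)-\mu|\le\eta$, so rule 1 applies. Define
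\[
\Lambda_{a,j}(\mu)=\E\max\{L_a(\mu,\nu(a,z)):2^j\le z<2^{j+1},\ z\ge\tau\},
\]
where an empty maximum is zero.

\begin{lemma}\label{lem:decomp}
Under Backoff-Deadline, for $\mu\in I$,
\[
R_\infty(\mu)\le Cz_0+\frac C{\ab}\sum_a\alpha_a\sum_{j\ge0}(2^j+z_0)\Lambda_{a,j}(\mu).
\]
\end{lemma}

\begin{lemma}\label{lem:integral}
For every $\epsilon>0$ there is $F\subset I$ with $|I\setminus F|\le\epsilon/2$ such that, for all $a\ge1$,
\[
\int_F\sum_{j\ge0}\Lambda_{a,j}\,d\mu\le Ca,\qquad \int_F\sum_{j\ge0}2^j\Lambda_{a,j}\,d\mu\le Cu_a^3 .
\]
\end{lemma}

\noindent The first lemma counts the frames spent at each scale of the sample size, and the second bounds the loss at each scale. Their proofs are in the Appendix.

\begin{theorem}[Upper Bounds for Backoff-Deadline]\label{thm:upper}
Backoff-Deadline has the following properties.
\begin{enumerate}
\item For every $\epsilon>0$ there is $C$ such that, for every arrival law,
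\[
R_\infty(\mu)\le C(z_0+H)
\]
for all $\mu\in I$ outside a set of measure at most $\epsilon$.
\item If $A$ is bounded, then $R_\infty(\mu)<\infty$ for every $\mu\in(\zeta,1)$.
\item For each arrival law and each $\mu<\zeta$, we have $R_N(\mu)\le8\log N/(\zeta-\mu)+O(1)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The two lemmas give $\int_FR_\infty\,d\mu\le C(z_0+H)$. Apply Markov's inequality on $F$.

2) Fix $\mu$. By \eqref{eq:opt}, only finitely many plans $\pi_a(\nu)$ occur. A plan that is strictly suboptimal at $\mu$ remains so nearby. Hence, for small $\eta$, we have $L_a(\mu,\nu)=0$ whenever $|\nu-\mu|\le\eta$ and $\alpha_a>0$. With this $\eta$ and $I=\{\mu\}$, the sum in Lemma~\ref{lem:decomp} vanishes.

3) Let $\Delta=\zeta-\mu$, and let $\tau'$ be the least $t\ge1$ such that $\mh_z\le\mu+\Delta/2$ for all $z\ge t$. Then $\E\tau'<\infty$. Idle frames have no regret. At most $\tau'$ non-idle frames start with $z<\tau'$. As in the proof of Lemma~\ref{lem:decomp}, they contribute at most $(T+1)\ab\,\E\tau'$. Every later non-idle frame is a probe. It costs $\Delta$, raises $z$ by one, and requires $1\le z\le8\log N/\Delta^2$.
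\end{proof}

Combining the upper and lower bounds gives the characterization.

\begin{theorem}[When Bounded Regret Is Attainable]\label{thm:main}
Let $T\ge1$, $0<\zeta<1$ and $0<\E A<\infty$.
\begin{enumerate}
\item Some policy has bounded regret at every $\mu\in(\zeta,1)$ if and only if $A$ is bounded.
\item The following are equivalent:
\begin{enumerate}
\item $\E[(A\log A)^{3/2}]<\infty$;
\item Backoff-Deadline has bounded regret at almost every $\mu\in(\zeta,1)$;
\item some policy has bounded regret on a subset of $(\zeta,1)$ of positive measure.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:upper}(2) and Theorem~\ref{thm:baire} with $\varphi_N=N^{1/4}$. In part 2, (a) implies (b) by Theorem~\ref{thm:upper}(1), since $I$ and $\epsilon$ are arbitrary. Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:lower}.
\end{proof}

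\section{Comparison with UCB-Deadline and TS-Deadline}

\subsection{Disadvantage of Optimistic and Sampled Beliefs}

Both policies of \cite{CE} run $\pi_{A(n)}(\nu_n)$ in frame $n$. With $z$ earlier observations, UCB-Deadline uses $\nu_n=\mh_z+\sqrt{\beta\log n/(2z)}$. It starts with one free observation, and we read a belief above one as one. TS-Deadline draws $\nu_n$ from the density proportional to $y^{S_z}(1-y)^{z-S_z}$.

\begin{theorem}\label{thm:ucb}
Fix $\mu\in(\zeta,1)$ and $\beta>0$. For all $N\ge1$,
\begin{align*}
R_N(\mu)&\ge c\,\E[A\min\{A,N\}]-C&&\text{under UCB-Deadline},\\
R_N(\mu)&\ge c\,\ell_N^{-C}\,\E[A\min\{A,N\}]-C&&\text{under TS-Deadline}.
\end{align*}
Here $c,C$ depend only on $\zeta,T,\mu,\beta$ and an upper bound on $\ab$. In particular, if $\E A^2=\infty$, then UCB-Deadline has unbounded regret at every $\mu\in(\zeta,1)$.
\end{theorem}

\begin{proof}
Let $I$ be a small interval centered at $\mu$, and let $z$ be the number of observations before frame $n$. By \eqref{eq:opt} and Markov's inequality, $z\le Cn$ with probability at least $3/4$. By the law of the iterated logarithm, with probability at least $3/4$ we have $|S_k-k\mu|\le C\sqrt{k\log\log(k+3)}$ for all $k\ge1$. Hence there is a constant $n_0$ such that, for $n\ge n_0$, the event
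\begin{equation}\label{eq:event}
z\le Cn,\qquad|S_z-z\mu|\le C\sqrt{z\log\log n}
\end{equation}
has probability at least $1/2$. Note that $\nu_n$ is independent of $A(n)$.

Under UCB-Deadline, \eqref{eq:event} gives $\nu_n\ge\mu+c\sqrt{\log n/n}$ once $n_0$ is large enough. For a suitable $C_4\ge1$, Proposition~\ref{prop:belief}(4) then gives $r_n(a,\mu)\ge c_0a/4$ for all $a\ge C_4n$. For each $a$, at least $\min\{a,N\}/C_4-n_0$ frames $n\le N$ qualify. The first bound follows from \eqref{eq:regret}.

Under TS-Deadline, put $y=\mu+n^{-1/2}$. Given the past, $\nu_n$ is distributed as the $(S_z+1)$th smallest of $z+1$ independent uniform variables. On the event \eqref{eq:event}, we have $(z+1)y-S_z\le C\sqrt{(z+1)\log\log n}$. Thus \eqref{eq:bin} gives
\[
\bbP(\nu_n\ge y\mid\text{past})=\sum_{j\le S_z}b(j;z+1,y)\ge c\,\ell_n^{-C}.
\]
For $n_0\le n\le N$ and $a\ge C_4n\ell_N$, with $C_4$ enlarged if necessary, Proposition~\ref{prop:belief}(4) gives $r_n(a,\mu)\ge c\,\ell_N^{-C}a$. Sum over $n$ and $a$ as before.
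\end{proof}

\subsection{Case Study: Three Arrival Laws}

\textbf{Case I: Bounded Bursts.} This case lies inside the model of \cite{CE}. Every law on $\{1,\ldots,A_{\max}\}$ with $\ab\le2$ has $z_0=1$ and $H\le\sqrt{A_{\max}}\,\ell_{A_{\max}}^{3/2}$. The law with $\alpha_{A_{\max}}=1/A_{\max}$ and $\alpha_1=1-1/A_{\max}$ attains at least half of this value. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the optimal total regret under the worst such law has order
\[
\sqrt{A_{\max}}\,\log^{3/2}A_{\max}\qquad(A_{\max}\to\infty),
\]
where each bound holds on $I$ outside a set of measure $\epsilon$. Under the same two-point law, UCB-Deadline has $R_\infty(\mu)=\Omega(A_{\max})$ at every $\mu\in(\zeta,1)$.

\textbf{Case II: Poisson Bursts.} Backoff-Deadline has bounded regret at almost every $\mu\in(\zeta,1)$. Yet each policy has a dense set of means at which $R_N>\sqrt N/\ell_N$ infinitely often. Truncating the Poisson law, as in the simulations of \cite{CE}, therefore changes what can be guaranteed.

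\textbf{Case III: Power-Law Bursts.} Let $\alpha_a$ be proportional to $a^{-1-\kappa}$ for $a\ge1$. If $1<\kappa\le3/2$, every policy has unbounded regret at almost every $\mu\in(\zeta,1)$. If $3/2<\kappa<2$, Backoff-Deadline has bounded regret at almost every such mean. In this second range, at every such mean, UCB-Deadline has regret $\Omega(N^{2-\kappa})$ and TS-Deadline has regret at least $N^{2-\kappa-o(1)}$.

\section{Conclusion}

We have found the exact reach of the bounded-regret guarantee of \cite{CE}, for iid arrivals with finite mean and an unlimited supply of channels. A guarantee at every mean in $(\zeta,1)$ is possible exactly for bounded bursts. A guarantee at almost every such mean is possible exactly when $\E[(A\log A)^{3/2}]<\infty$, and a policy that separates the decision to probe from the choice of code achieves it.

The threshold is the same for every fixed deadline, but our constants depend on $T$ and we have not optimized them. We have also not determined the optimal growth rate of the regret when the moment is infinite, or the Hausdorff dimension of the exceptional means when it is finite.

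\appendices

\section{Proof of Proposition~\ref{prop:locate}}

Write $u=u_a$ and $\sigma=u/a$. Fix $\mu\in W(\xi,\gamma)$. By \eqref{eq:G}, $ca\le G\le a$ for large $a$.

\emph{Step 1: The margin.} Inequality \eqref{eq:coarse} gives $m\mu-x\le Cu$, so $\rho a\le m\le Ca$. Proposition~\ref{prop:basic}(1) gives $aP_{m,x}\ge\zeta m-\gamma\ge\zeta\rho a/2$. By Hoeffding's inequality, this forces $m\mu-x\ge-C\sqrt a$. Using \eqref{eq:coarse} again, we get $1-P_{m,x}\le C\sigma$. Now \eqref{eq:bin} with $j=x-1$ yields
\[
e^{-C(m\mu-x+1)_+^2/m}\le C\sigma\le a^{-1/3}.
\]
Hence $m\mu-x\ge cu$, and \eqref{eq:margin} holds.

\emph{Step 2: An approximate first-order condition.} Let $f(k)=GP_{k,x}(\mu)-\zeta k$. The gap is at most $\gamma$, so $f(k)-f(m)\le\gamma$ for all $k\ge0$. For $|k-m|\le\sqrt a$, Step 1 gives $k-x=k(1-\mu)+O(u)\ge ca$. By \eqref{eq:diff},
\[
f(k+1)-f(k)=\zeta(e^{\psi_k}-1),\qquad\psi_k=\log\frac{G\mu\,b(x-1;k,\mu)}{\zeta},
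\]
and in this range of $k$,
\[
|\psi_{k+1}-\psi_k|=\Big|\log\frac{(k+1)(1-\mu)}{k+2-x}\Big|\le C_5\sigma .
\]
Choose $\Gamma$ with $\zeta\Gamma^2>16C_5$. Put $t=\Gamma\sqrt{\gamma\sigma}$ and $j=\lfloor t/(2C_5\sigma)\rfloor$. Since $1\le\gamma\le a^{1/4}$, for large $a$ we have $t\le1$ and $t/(4C_5\sigma)\le j\le\sqrt a$.

If $\psi_m>t$, then $\psi_k\ge t/2$ for $m\le k\le m+j$, so $f(m+j)-f(m)\ge\zeta jt/2$. If $\psi_m<-t$, then $\psi_k\le-t/2$ for $m-j\le k\le m$, so $f(m-j)-f(m)\ge\zeta jt/4$. In either case the improvement is at least $\zeta\Gamma^2\gamma/(16C_5)>\gamma$, which is impossible. Therefore $|\psi_m|\le\Gamma\sqrt{\gamma\sigma}$.

\emph{Step 3: Solving for the mean.} The function
\[
\phi(y)=\log\frac{\theta_s(y)\,x\,y\,b(x-1;m,y)}{\zeta}
\]
depends on $\xi$ but not on $\mu$. By \eqref{eq:G}, $|\phi(\mu)-\psi_m|\le C\sigma$. Hence $|\phi|\le C\sqrt{\gamma\sigma}$ on $W(\xi,\gamma)$. For $y$ between two points of this set, Step 1 gives $my-x\ge cu$, and so
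\[
\phi'(y)=\frac{x-1-my}{y(1-y)}+O(1)\le-cu .
\]
The two points are therefore at most $C\sqrt{\gamma\sigma}/u=C\sqrt{\gamma/K_a}$ apart. \qed

\section{Proof of Proposition~\ref{prop:belief}}

Write $u=u_a$. We first show that the success probability of an optimal code varies slowly near the mean for which it was chosen.

Let $(m,x)$ with $m\ge1$ be a code of $\pi_a(\nu)$, where $\nu\in I$. Comparison with $(m+1,x)$ gives $G\nu\,b(x-1;m,\nu)\le\zeta$, while $G\ge\zeta m$ by \eqref{eq:opt}. Thus \eqref{eq:der} gives
\[
P'_{m,x}(\nu)\le\frac1{\nu(1-\nu)} .
\]
We claim that
\begin{equation}\label{eq:flat}
P'_{m,x}(y)\le C,\qquad|P''_{m,x}(y)|\le Cu\qquad\text{for }y\in I,\ |y-\nu|\le1/u .
\end{equation}
On this interval, $m|y-\nu|\le a/(\zeta u)\le u/\zeta$. If $|x-m\nu|\le2u/\zeta$, then $|P''_{m,x}/P'_{m,x}|\le Cu$ throughout the interval, by \eqref{eq:der}. Integrating this logarithmic derivative from $\nu$ proves \eqref{eq:flat}. Otherwise $|x-my|\ge u/\zeta$, and Hoeffding's inequality gives $b(x;m,y)\le e^{-2\ell_a/\zeta}\le a^{-2}$. Then \eqref{eq:der} gives $P'_{m,x}\le C/a$ and $|P''_{m,x}|\le C$, which again proves \eqref{eq:flat}.

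The function $J_a^\nu$ is a sum over at most $2^T$ patterns of successes and failures. Each term is a gain of absolute value at most $Ta$, multiplied by at most $T$ factors $P_{m,x}$ or $1-P_{m,x}$. Factors with $m=0$ are constant. Hence, on the interval in \eqref{eq:flat},
\begin{equation}\label{eq:J}
|(J_a^\nu)'|\le Ca,\qquad|(J_a^\nu)''|\le C_6K_a .
\end{equation}

\emph{Part 1.} Let $\tilde V_s(X)$ be the expected gain of the plan for $\nu$ from the state $(s,X)$, when the true mean is $\mu\ge\nu$. We show by induction that $\tilde V_s(X)\ge V_s(X;\nu)$. Let $(m,x)$ be the code used in this state, and let $G$ be computed at $\nu$. The induction hypothesis gives
\[
\tilde V_s(X)\ge V_{s-1}(X;\nu)+GP_{m,x}(\mu)-\zeta m\ge V_s(X;\nu).
\]
The last step holds because $P_{m,x}$ is nondecreasing and $G>0$ when $m\ge1$, while $P_{m,x}$ is constant when $m=0$.

It follows that $L_a(\mu,\nu)\le V_T(a;\mu)-V_T(a;\nu)$. For $y\le y'$ in $I$ with $y'-y\le1/u$, \eqref{eq:J} gives
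\[
V_T(a;y')-V_T(a;y)\le J_a^{y'}(y')-J_a^{y'}(y)\le Ca(y'-y).
\]
Add these inequalities along a subdivision of $[\nu,\mu]$.

\emph{Part 2.} For $y\in I$, let $q(y)$ be the derivative of the polynomial $J_a^y$ at the point $y$, and put $p_a(y)=q(y)+C_6K_ay$. Then $|p_a|\le CK_a$. For $|\mu-\nu|\le1/u$, Taylor's theorem and \eqref{eq:J} give
\begin{align*}
0\le L_a(\mu,\nu)+L_a(\nu,\mu)&=[J_a^\mu(\mu)-J_a^\mu(\nu)]+[J_a^\nu(\nu)-J_a^\nu(\mu)]\\
&\le(q(\mu)-q(\nu))(\mu-\nu)+C_6K_a(\mu-\nu)^2\\
&=(\mu-\nu)(p_a(\mu)-p_a(\nu)).
\end{align*}
This proves the stated inequality and shows that $p_a$ is nondecreasing on $I$. Extend $p_a$ to $\mathbb R$ by its values at the endpoints.

\emph{Part 3.} By \eqref{eq:opt}, each plan is a binary tree with fewer than $2^T$ decision nodes, each labeled by one of at most $4a^2/\zeta$ codes. There are thus at most $Ca^{2^{T+1}}$ distinct polynomials $J_a^\nu$, each of degree at most $Ta/\zeta$. Let $\Sigma_a$ consist of the real zeros of their nonzero pairwise differences. The difference $J_a^\mu-J_a^\nu$ is nonnegative at $\mu$ and nonpositive at $\nu$, so it has a zero in the closed interval between them. If this interval misses $\Sigma_a$, the difference vanishes identically, and $L_a(\mu,\nu)=0$.

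\emph{Part 4.} Let $(m,x)$ be a code of $\pi_a(\nu)$ with $m\ge1$ and $x\ge\rho a$. By \eqref{eq:opt} and \eqref{eq:coarse} at $\nu$, we have $\rho a\le m\le a/\zeta$ and $m\nu-x\le Cu$. Hence
\[
x-m\mu\ge m(\nu-\mu)-Cu\ge(\rho C_0-C)u .
\]
For large enough $C_0$, Hoeffding's inequality gives $P_{m,x}(\mu)\le1/a$. Every slot therefore delivers at most $\rho a+1$ packets in expectation. Thus $L_a(\mu,\nu)\ge c_0a-T(\rho a+1)\ge c_0a/2$ for large $a$. \qed

\section{Proof of Lemma~\ref{lem:count}}

Let $\mathcal E'$ be the set in the lemma. Take $\mu\in\mathcal E'$ and condition on $A(n)=a$, which does not affect the earlier frames. By \eqref{eq:regret}, $\E Z(n-1)\le2n\ab/\zeta$. By Markov's inequality, with probability at least $1/2$ we have both $Z(n-1)\le8n\ab/\zeta$ and a total gap of at most $\gamma$ in frame $n$.

On this event, every slot of the frame uses at most $2a/\zeta$ channels, by Proposition~\ref{prop:basic}(1). The frame also contains a long decision. Indeed, if none of its first $T-1$ decisions is long, they deliver at most $T\rho a\le a/4$ packets. The last code then satisfies
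\[
xP_{m,x}\ge V_1(X)-\gamma\ge3c_0a/4-\gamma\ge\rho a,
\]
so that decision is long. Thus, with probability at least $1/2$, the first long decision of the frame has gap at most $\gamma$ and is made after at most $z=\lceil(8+2T)n\ab/\zeta\rceil$ observations.

Let $\omega$ collect the seed and the arrivals; its law does not depend on $\mu$. The pair of $\omega$ and $y=(Y_1,\ldots,Y_z)$ determines whether frame $n$ has a first long decision $\xi$ made after at most $z$ observations, and it determines $\xi$ if so. Put $W_{\omega,y}=W(\xi,\gamma)$ in that case and $W_{\omega,y}=\emptyset$ otherwise. We have shown that $\bbP_\mu(\mu\in W_{\omega,y})\ge1/2$ for $\mu\in\mathcal E'$. By Proposition~\ref{prop:locate} and \eqref{eq:bin},
\[
\frac{|\mathcal E'|}{2}\le\E_\omega\sum_{y\in\{0,1\}^z}\int_{W_{\omega,y}}\bbP_\mu(y)\,d\mu
\le C\sqrt{\frac{\gamma}{K_a}}\sum_{j=0}^z\max_{\mu\in I}b(j;z,\mu)
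\le C\sqrt{\frac{\gamma z}{K_a}} .
\]
Since $z\le Cn\ab$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:kink}}

Let $(m,x)$ be optimal in the state $(s,X)=(1,a)$ at some $\mu\in I$. Since $xP_{m,x}\ge c_0a$, the decision is long, and \eqref{eq:margin} holds.

We first show that $x=a$. Comparison with $(m+1,x)$ gives $x\mu\,b(x-1;m,\mu)\le\zeta$. If $x<a$, comparison with $(m,x+1)$ gives
\[
P_{m,x+1}\le x\,b(x;m,\mu)=\frac{(m-x+1)\mu}{1-\mu}b(x-1;m,\mu)\le\frac{\zeta(m-x+1)}{x(1-\mu)}=\frac\zeta\mu+o(1)
\]
as $a\to\infty$, uniformly on $I$. However, $P_{m,x+1}=P_{m,x}-b(x;m,\mu)\to1$ by \eqref{eq:margin} and \eqref{eq:bin}. This is a contradiction for large $a$.

The closed sets $I_m=\{\mu\in I:(m,a)\text{ is optimal}\}$ therefore cover $I$. Finitely many are nonempty, and each has diameter at most $C/\sqrt{K_a}<|I|$ by Proposition~\ref{prop:locate}. The interior of $I$ is connected, so two of these sets, $I_m$ and $I_{m'}$ with $m<m'$, meet at an interior point $\mu_0$.

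By \eqref{eq:margin}, $m\mu_0>a$. For $k\ge m$, \eqref{eq:der} then gives
\[
\frac{P'_{k+1,a}(\mu_0)}{P'_{k,a}(\mu_0)}=\frac{(k+1)(1-\mu_0)}{k+1-a}<1 .
\]
Hence $2\eta_0:=a\big(P'_{m,a}(\mu_0)-P'_{m',a}(\mu_0)\big)>0$. Now fix $a$ and let $h\to0$. Using $(m,a)$ at $\mu_0+h$ and $(m',a)$ at $\mu_0-h$, we get
\[
V_1(a;\mu_0+h)+V_1(a;\mu_0-h)\ge2V_1(a;\mu_0)+2\eta_0h-O(h^2).
\]
Only finitely many codes use at most $2a/\zeta$ channels. For each of them, the expected gains at $\mu_0\pm h$ sum to at most $2V_1(a;\mu_0)+O(h^2)$, so the two gaps sum to at least $\eta_0h$ for small $h$. Every other code has gap at least $a$, by Proposition~\ref{prop:basic}(1). \qed

\section{Proof of Lemma~\ref{lem:decomp}}

Given the past and $A(n)$, the regret of frame $n$ is a function of $n$, $A(n)$, $z=Z(n-1)$ and $S_z$. It is at most $(T+1)A(n)$, and it equals $L_{A(n)}(\mu,\nu(A(n),z))$ under rule 1. We bound the expected sum of these functions.

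Let $\mathcal G_n$ be generated by the entire sequence $Y=(Y_1,Y_2,\ldots)$ and by $A(1),\ldots,A(n-1)$. Then $\tau$ and $Z(n-1)$ are $\mathcal G_n$-measurable, and $A(n)$ is independent of $\mathcal G_n$.

\emph{Early frames.} Frame $n$ is idle exactly when $z\ge1$ and $\mh_z+\sqrt{2\log n/z}<\zeta$. This has probability at most
\[
\sum_{z\ge1}n^{-4}e^{-2z(\mu-\zeta)^2}\le Cn^{-4}.
\]
Every other frame uses at least one channel, since a plan for $\nu>\zeta$ has positive value at $\nu$. The expected number of frames with $Z(n-1)<\tau$ is therefore at most $\E\tau+C\le C$. By the independence just noted, these frames contribute at most $C\ab\le Cz_0$.

\emph{Later frames.} A frame with $Z(n-1)\ge\tau$ runs a plan $\pi_a(\nu)$ with $\nu\in I'$. It uses at least $c_0a/2$ channels on every sample path. To see this, note that delivering $a/2$ packets before the last slot takes at least $a/2$ channels. If fewer are delivered, the last code has $m\ge x\ge V_1(X;\nu)\ge c_0a/2$.

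Let $\mathcal N_j$ be the set of later frames with $2^j\le Z(n-1)<2^{j+1}$. All but the last of them together use fewer than $2^j$ channels. Hence
\[
\sum_{n\in\mathcal N_j}\min\{A(n),2^j\}\le(1+2/c_0)2^j .
\]
The event $\{n\in\mathcal N_j\}$ lies in $\mathcal G_n$, so taking expectations given $Y$ yields
\[
\E[\#\mathcal N_j\mid Y]\cdot\E\min\{A,2^j\}\le C2^j .
\]
The map $z\mapsto\E\min\{A,z\}$ is concave, nondecreasing and zero at the origin. By \eqref{eq:H}, it is at least $(\ab/2)\min\{1,z/z_0\}$. Thus $\E[\#\mathcal N_j\mid Y]\le C(2^j+z_0)/\ab$.

Given $\mathcal G_n$, a frame in $\mathcal N_j$ contributes at most
\[
\sum_a\alpha_a\max\{L_a(\mu,\nu(a,z)):2^j\le z<2^{j+1},\ z\ge\tau\},
\]
which is a function of $Y$ alone. Multiply by the bound on $\E[\#\mathcal N_j\mid Y]$, take expectations, and sum over $j$. \qed

\section{Proof of Lemma~\ref{lem:integral}}

Let $\delta_a=ca^{-k_T-2}\le1$, and let $F$ be the set of $\mu\in I$ at distance greater than $\delta_a$ from $\Sigma_a$ for every $a\ge1$. By Proposition~\ref{prop:belief}(3), $|I\setminus F|\le\epsilon/2$ if $c$ is small enough. We bound the maximum in $\Lambda_{a,j}$ by the sum of two maxima, according to the two cases in the definition of $\nu(a,z)$.

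\emph{Sample sizes with backoff.} Here $w_z>1/u_a$. Since $z\ge\tau$, we have $\mu-2w_z\le\nu(a,z)\le\mu$. By Proposition~\ref{prop:belief}(1), the loss is at most $Caw_{2^j}$. This case occurs only if $2^j<2a\ell_a\ell_{2^j}$, which implies $2^j\le Ca\ell_a^2$. Its contributions to the two sums are at most
\[
Ca\sum_{j\ge0}w_{2^j}\le Ca
\qquad\text{and}\qquad
Ca\sum_{2^j\le Ca\ell_a^2}\sqrt{2^j\ell_{2^j}}\le C(a\ell_a)^{3/2}.
\]

\emph{Sample sizes without backoff.} Here $w_z\le1/u_a$, which implies $2^j\ge u_a^2$. Since $z\ge\tau$, we also have $|\mh_z-\mu|\le1/u_a$, so Proposition~\ref{prop:belief}(2) applies. Let $h_j=\max_{2^j\le z<2^{j+1}}|\mh_z-\mu|$. For an integer $i\ge1$, put $t=i2^{-j/2}$. By the maximal inequality, the event
\[
(i-1)2^{-j/2}<h_j\le t
\]
has probability at most $2e^{-(i-1)^2}$, whatever $\mu$ is. On this event, the loss is at most $t\,(p_a(\mu+t)-p_a(\mu-t))$. For $\mu\in F$, the loss is zero unless $t>\delta_a$, by Proposition~\ref{prop:belief}(3). It is also zero if $h_j=0$.

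Since $p_a$ is monotone and bounded by $CK_a$,
\[
\int_{\mathbb R}\big(p_a(\mu+t)-p_a(\mu-t)\big)\,d\mu\le CK_at .
\]
The contribution of this case to $\int_F\Lambda_{a,j}\,d\mu$ is therefore at most
\[
CK_a2^{-j}\sum_{i>\delta_a2^{j/2}}i^2e^{-(i-1)^2}.
\]
Summing over $2^j\ge u_a^2$ gives at most $CK_a/u_a^2\le Ca$. Multiplying by $2^j$ and then summing gives at most
\[
CK_a\sum_{i\ge1}i^2e^{-(i-1)^2}\big(1+2\log_2(i/\delta_a)\big)\le CK_a\ell_a=Cu_a^3 .
\]
Adding the two cases proves the lemma. \qed

\end{document}
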